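# The Price of Projection and Maximization in Counting by Treewidth: A Classification under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the known counting algorithms for abstract argumentation, projecting extensions and maximizing them each add an exponential to the dependence on treewidth. We determine which locally defined semantics must pay this price, modelling a semantics as a constraint language over any fixed finite domain.

If the language has an idempotent cyclic polymorphism, we count projected solutions in time $2^{O(k^2\log k)}n^{O(1)}$, where $k$ is the primal treewidth. Under the exponential time hypothesis (ETH), every other language needs double exponential time, and some cyclic language admits no exponent $o(k^2)$.

We also consider solutions that satisfy an inclusion-maximal set of soft constraints, for languages that contain the constants and are closed under primitive positive definitions. With few subpowers, counting and projected counting take one and two exponentials of a polynomial in $k$. Otherwise they need two and three under ETH.

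## 1 Introduction

Abstract argumentation [12] describes a debate by a directed graph and its acceptable positions by sets of arguments, called extensions. Counting extensions measures the support for an argument. Projected counting identifies extensions that agree on the arguments of interest.

Fichte, Hecher and Meier [15] classified these problems by counting class and by dependence on treewidth, and the two classifications agree. Counting stable, admissible or complete extensions is in $\#\cdot\mathrm P$ and single exponential. Projection makes it $\#\cdot\mathrm{NP}$-complete and double exponential. The maximization in semi-stable and stage semantics adds another level to both. This raises the question whether the agreement is a general law, and which property of a semantics forces each exponential.

We answer this for semantics given by local conditions on finitely many labels, that is, for constraint languages $\Gamma$. We prove the following.

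- **Projection.** If $\Gamma$ has an idempotent cyclic polymorphism, projected counting takes time $2^{O(k^2\log k)}n^{O(1)}$. Only the hidden constants depend on $\Gamma$. Under ETH, all other languages need double exponential time, and the exponent is in general optimal up to the logarithm (Theorems 8–10).
- **The law holds for projection.** For finite languages with constants, the same criterion separates membership in $\#\cdot\mathrm P$ from $\#\cdot\mathrm{NP}$-hardness (Theorem 4).
- **The law fails for maximization.** For languages that contain the constants and are closed under primitive positive definitions, the criterion is instead having few subpowers (Theorems 11 and 12). Horn clauses give a problem in $\#\cdot\mathrm P$ that is double exponential and one in $\#\cdot\mathrm{NP}$ that is triple exponential, both under ETH (Corollary 13).

| $\Gamma$ | projected | maximal | projected maximal |
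|---|:-:|:-:|:-:|
| few subpowers | 1 | 1 | 2 |
| cyclic, not few subpowers | 1 | 2 | 3 |
| not cyclic | 2 | 2 | 3 |

*Table 1. An entry $h$ means that a tower of $h$ twos topped by $k^{O(1)}$ suffices, up to a factor $n^{O(1)}$. For $h\ge2$, ETH excludes such a tower topped by $o(k)$. The first column holds for all languages, the others for closed languages (Section 2). The last row is the pattern found in [15].*

**Related work.** Our algorithm uses the intersection projected counts of [15, 16], which are stored there for doubly exponentially many sets of rows. We show that $2^{O(k^2\log k)}$ sets suffice for every cyclic language. The double exponential lower bound for unrestricted formulas goes back to Lampis and Mitsou [21], and Fichte, Hecher and Pfandler [17] extended it to every quantifier depth. Foucaud et al. [19] showed that problems in NP can be double exponential in treewidth.

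The classical complexity of Boolean languages is studied in [3] for projection and in [13] for minimal models. Tight treewidth classifications exist for unprojected problems such as counting list homomorphisms [18]. We know of no earlier one for projected or maximal solutions.

The support of a Möbius function serves as a rank measure in work of Lovász and Saks [22]. Our algebraic arguments build on absorption theory [1, 2], Zhuk's strong subalgebras [24, 25], Brady's stable subalgebras [7], and the signatures of Bulatov and Dalmau [9].

## 2 Formal Background

**Counting Complexity.** The class $\#\cdot\mathcal C$ consists of the problems of counting polynomially long witnesses that can be verified in $\mathcal C$ [14]. Under ETH, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$.

**Problems of Interest.** Fix a finite set $D$ with $|D|\ge2$. A *language* $\Gamma$ is a possibly infinite set of relations on $D$. An *instance* consists of variables and constraints $R(x_1,\dots,x_r)$, with $R\in\Gamma$ given as a list of tuples. Its size is $n$.

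An instance may also have *soft* constraints from $\Gamma$, which solutions may violate; the other constraints are then *hard*. A solution is *maximal* if no solution satisfies a proper superset of the soft constraints that it satisfies. Given a set $P$ of projection variables, we consider three problems.

- $\#\mathsf{Proj}(\Gamma)$ counts the distinct restrictions of solutions to $P$.
- $\#\mathsf{Max}(\Gamma)$ counts the maximal solutions.
- $\#\mathsf{PMax}(\Gamma)$ counts the distinct restrictions of maximal solutions to $P$.

Variables outside $P$ are *hidden*. The parameter $k$ is the treewidth of the *primal graph*, in which two variables are adjacent if they share a hard or soft constraint. The language is always fixed.

**Languages.** An operation *preserves* a relation if the relation is closed under its coordinatewise application. A *polymorphism* of $\Gamma$ preserves all its relations. We call $\Gamma$ *cyclic* if it has a polymorphism $c$ of arity $p\ge2$ that is idempotent and cyclic:
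$$c(x,\dots,x)=x,\qquad c(x_1,x_2,\dots,x_p)=c(x_2,\dots,x_p,x_1).$$
The *constants* are the relations $\{d\}$ for $d\in D$. A *primitive positive (pp) definition* uses conjunction, equality and existential quantification. A language is *closed* if it contains the constants and every relation that it pp-defines. A closed language has *few subpowers* if it has $2^{r^{O(1)}}$ relations of arity $r$.

**Example 1.** Stable extensions are the solutions of the constraints $x_a=\neg\bigvee_{b\text{ attacks }a}x_b$. If the framework has treewidth $w$ and in-degree at most $\Delta$, then $k<(\Delta+1)(w+1)$. This language defines all Boolean relations and is not cyclic. Preferred and semi-stable labellings are the maximal complete labellings for the soft constraints $x_a=\mathrm{in}$ and $x_a\in\{\mathrm{in},\mathrm{out}\}$, respectively.

In a bipartite framework, the admissible subsets of one side are the projections to $x$ of the models of the clauses $x_a\to y_b$, for $b$ attacking $a$, and $y_b\to\bigvee_{a\text{ attacks }b}x_a$. These clauses are preserved by $\vee$, so their language is cyclic.

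We use the following known results.

**Proposition 2.**

(a) *A cyclic language has an idempotent cyclic polymorphism of every prime arity $p>|D|$* [2].

(b) *If $\Gamma$ is not cyclic, there are $B\subseteq D$ and a surjection $h:B\to\{0,1\}$ such that $\Gamma$ with the constants pp-defines the preimage under $h$ of every Boolean relation* [2, 11, 20].

(c) *A closed language with few subpowers is cyclic, and it has a single polymorphism that preserves only $2^{r^{O(1)}}$ relations of arity $r$* [2, 5].

(d) *If a closed language does not have few subpowers, there are $\emptyset\ne C\subsetneq B\subseteq D$ such that it contains $B$ and all relations $B^r\setminus(B\setminus C)^r$* [5, 20, 23].

**Tree Decompositions.** We use nice tree decompositions, with leaf, introduce, remove and join nodes, and with empty bags at the root and the leaves. The bag of node $t$ is $\chi(t)$. Such a decomposition of width $O(k)$ can be found in time $2^{O(k)}n^{O(1)}$ [6].

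## 3 Classical Counting Complexity

We first locate the classical boundary by standard methods, keeping track of treewidth.

**Lemma 3.** *Suppose $\Gamma$ is not cyclic. The projected model count of a 3-CNF formula of treewidth $k$ can be computed in polynomial time from $O(1)$ instances of $\#\mathsf{Proj}(\Gamma)$ of treewidth $k+O(1)$. If $\Gamma$ contains the constants, one instance suffices, and it multiplies the count by $\kappa^{|P|}$ for a constant $\kappa\ge1$.*

*Proof.* Give each projection variable $x$ a projected twin $x'$ with $x\ne x'$. Replace every Boolean constraint by a pp-definition of its preimage under $h$, with hidden auxiliary variables. Each projected model has exactly $\kappa^{|P|}$ lifts, where $\kappa=|h^{-1}(0)|\,|h^{-1}(1)|$.

Equalities can be removed by merging variables, the merged variable being projected if either one was. This contracts an edge and preserves the count.

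If constants are unavailable, we follow [10]. Let $\Gamma_0\subseteq\Gamma$ be the finite set of relations used. Add projection variables $z_d$ for $d\in D$, with constraints $R(z_{d_1},\dots,z_{d_r})$ for all $R\in\Gamma_0$ and $(d_1,\dots,d_r)\in R$. Replace $x=d$ by $x=z_d$.

The injective assignments to $z$ that satisfy the added constraints are the automorphisms of $(D,\Gamma_0)$, and each contributes the desired count. Möbius inversion over the partitions of $D$ obtains their total from instances in which some $z_d$ are set equal. The treewidth grows by at most $|D|$. ∎

**Theorem 4.** *Let $\Gamma$ be finite and contain the constants. If $\Gamma$ is cyclic, then $\#\mathsf{Proj}(\Gamma)\in\#\cdot\mathrm P$. Otherwise it is $\#\cdot\mathrm{NP}$-complete under reductions that multiply the count by a polynomial-time computable factor.*

*Proof.* Verifying a projected solution is a constraint satisfaction problem over $\Gamma$. It is in NP, and in P if $\Gamma$ is cyclic [8, 24]. Projected model counting is $\#\cdot\mathrm{NP}$-complete under parsimonious reductions [14], and hidden variables split long clauses. Apply Lemma 3. ∎

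## 4 DP Tables for Cyclic Languages

Let $c$ be an idempotent polymorphism of $\Gamma$. The *subalgebras* of $D^k$ are the subsets preserved by $c$, including $\emptyset$. Write $\langle G\rangle$ for the subalgebra generated by $G$.

Tables in dynamic programming (DP) are subalgebras, and there can be doubly exponentially many even for cyclic $c$. We show that most of them cancel in inclusion–exclusion. Define
$$\mu(Y)=\sum_{G\,:\,\langle G\rangle=Y}(-1)^{|G|},$$
and call $Y$ *essential* if $Y\ne\emptyset$ and $\mu(Y)\ne0$. This is the Möbius function of the subalgebra lattice, and part (b) below is Weisner's identity.

**Lemma 5.** *Let $X,Y,Z$ range over subalgebras.*

(a) *If $X\ne\emptyset$, then $\sum_{Y\subseteq X}\mu(Y)=0$.*

(b) *If $a\in X$, then $\sum_{Y:\langle Y\cup\{a\}\rangle=X}\mu(Y)=0$.*

(c) *Let $\pi$ delete a coordinate. Then $\sum_{Y\subseteq X,\ \pi(Y)=Z}\mu(Y)$ is $\mu(Z)$ if $Z\subseteq\pi(X)$, and $0$ otherwise. Moreover, $\pi$ maps essential subalgebras to essential ones.*

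(d) *The essential subalgebras of $D^k$ and their values $\mu$ can be listed in time polynomial in their number and $2^k$.*

*Proof.* In (a) and (b), expand the sum over sets $G$. Toggling a fixed element $a\in X$ reverses the sign.

In (c), we sum over all $G\subseteq X$ with $\langle\pi(G)\rangle=Z$. Group them by $H=\pi(G)$. Above each element of $H$ we choose a nonempty subset of its fibre in $X$, and these choices have signed sum $-1$. So each generating set $H\subseteq\pi(X)$ of $Z$ contributes $(-1)^{|H|}$, which proves the formula. If some essential subalgebra projects onto $Z$, take a minimal one as $X$. The formula then gives $\mu(Z)=\mu(X)\ne0$.

For (d), proceed by increasing size. By (b), every essential subalgebra has the form $\langle Y\cup\{a\}\rangle$ with $Y$ smaller and either empty or essential. Evaluate $\mu$ on these candidates by (a). Each value has $2^{O(k)}$ bits. ∎

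For the rest of this section, $\Gamma$ is cyclic. Fix an odd prime $p>|D|$. Among the $p$-ary idempotent cyclic polymorphisms, choose $c$ whose set of term operations is inclusion-minimal. An *algebra* is a finite nonempty member of the variety generated by $(D;c)$. We need four notions.

- A nonempty subalgebra $C$ *absorbs* an algebra $B$ if some ternary term takes a value in $C$ whenever at least two of its arguments from $B$ lie in $C$.
- An algebra is *prime* if it has at least two elements, is simple, and has no proper absorbing subalgebra.
- A *step* from $B$ is an absorbing subalgebra or a *cut*, meaning a fibre of a homomorphism from $B$ onto a prime algebra.
- A subalgebra is *deep* in $B$ if a sequence of steps leads from $B$ to it. An element $a$ is deep if $\{a\}$ is.

For a nonempty subalgebra $Y$ of $D^k$, let $\mathrm{deep}(Y)$ consist of the tuples $a\in Y$ such that each $a_i$ is deep in the $i$-th projection of $Y$. A *fork* of $Y$ is a triple $(i,x_i,y_i)$, where $x,y\in Y$ agree before coordinate $i$. Since $x=y$ is allowed, the forks determine the unary projections.

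The next lemma is the algebraic core of the paper. The mark ⋆ indicates that its full proof is in the appendix.

**Lemma 6 (⋆).** *Let $R,T,T'$ be nonempty subalgebras of $D^k$.*

(a) $\mathrm{deep}(T)\ne\emptyset$.

(b) *Suppose that $R\subseteq T\cap T'$, that all three have the same forks, and that $T$ and $T'$ have the same projections to pairs of coordinates. Then $\mathrm{deep}(T)=\mathrm{deep}(T')$.*

**Theorem 7.** *For this choice of $c$, the algebra $D^k$ has $2^{O(k^2\log k)}$ essential subalgebras.*

*Proof.* Let $Y$ be essential. Choose $Y'\subseteq Y$ minimal such that $\mu(Y')\ne0$ and $\langle Y'\cup\mathrm{deep}(Y)\rangle=Y$. If $Y'$ contained some $a\in\mathrm{deep}(Y)$, Lemma 5(b) would give a smaller choice. Hence $Y'$ is disjoint from $\mathrm{deep}(Y)$.

Some unary projection of $Y'$ is therefore smaller than that of $Y$. Otherwise the nonempty set $\mathrm{deep}(Y')$ would lie in $\mathrm{deep}(Y)$. Iterating gives a chain
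$$Y=Y_0\supsetneq Y_1\supsetneq\dots\supsetneq Y_m=\emptyset,\qquad m\le k|D|,$$
such that the sets $\mathrm{deep}(Y_j)$ together generate $Y$. Record the following data:

- the number $m$;
- for every pair of coordinates and pair of values, the last $Y_j$ in which it occurs, if any;
- for every fork of $Y$, the last $Y_j$ that has it, and two tuples of this $Y_j$ that witness it.

There are $O(k)$ forks, so the record has $O(k^2\log k)$ bits.

Let $R_j$ be generated by the tuples recorded with index at least $j$. It lies in $Y_j$ and has the same forks. If two chains have the same record, Lemma 6(b) with $R=R_j$ shows that their $j$-th members have the same deep tuples. Thus the record determines $Y$. ∎

## 5 Algorithms for Projected Counting by Exploiting Treewidth

It remains to run the DP on essential subalgebras alone. For a node $t$, let $P_t=\chi(t)\cap P$ and $H_t=\chi(t)\setminus P$. We store a number $\mathrm{ipc}_t(\alpha,Y)$ for each $\alpha\in D^{P_t}$ and each essential $Y\subseteq D^{H_t}$. The children of $t$ are $t'$ and $t''$. A superscript minus deletes the coordinate $v$ if it is present.

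**Listing 1.** The value of $\mathrm{ipc}_t(\alpha,Y)$.

1. *Leaf:* $1$.
2. *Introduce $v$:* $\mathrm{ipc}_{t'}(\alpha^-,Y^-)$ if $\alpha\cup y$ satisfies all constraints inside $\chi(t)$ for every $y\in Y$, and $0$ otherwise.
3. *Remove $v\in P$:* $\sum_{d\in D}\mathrm{ipc}_{t'}(\alpha\cup\{v\mapsto d\},Y)$.
4. *Remove $v\notin P$:* $\mu(Y)^{-1}\sum_{X\text{ essential},\ X^-=Y}\mu(X)\,\mathrm{ipc}_{t'}(\alpha,X)$.
5. *Join:* $\mathrm{ipc}_{t'}(\alpha,Y)\cdot\mathrm{ipc}_{t''}(\alpha,Y)$.

**Theorem 8.** *If $\Gamma$ is cyclic, $\#\mathsf{Proj}(\Gamma)$ is solvable in time $2^{O(k^2\log k)}n^{O(1)}$. For every $\Gamma$, it is solvable in time $2^{2^{O(k)}}n^{O(1)}$.*

*Proof.* Let $V_t$ be the union of the bags in the subtree at $t$, and let $\sigma$ assign the variables in $(P\cap V_t)\setminus\chi(t)$. Let $R_t(\alpha,\sigma)$ be the set of $y\in D^{H_t}$ such that $\alpha\cup\sigma\cup y$ extends to $V_t$ and satisfies all constraints inside $V_t$. This is a subalgebra, because $c$ is an idempotent polymorphism. We prove by induction that
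$$\mathrm{ipc}_t(\alpha,Y)=\bigl|\{\sigma: Y\subseteq R_t(\alpha,\sigma)\}\bigr|.$$

Leaves are immediate. At an introduce node, all new constraints lie inside the bag, and $Y^-$ is essential by Lemma 5(c). Rule 3 splits the assignments $\sigma$ by their value on $v$.

In rule 4, $R_t(\alpha,\sigma)$ is the projection of $R_{t'}(\alpha,\sigma)$. Apply Lemma 5(c) to the latter and sum over $\sigma$. At a join, $\sigma$ consists of independent parts $\sigma',\sigma''$, and $R_t(\alpha,\sigma)=R_{t'}(\alpha,\sigma')\cap R_{t''}(\alpha,\sigma'')$.

At the root, the only essential subalgebra consists of the empty tuple, and its entry is the projected count. All entries have $O(n)$ bits. The first bound now follows from Theorem 7 and Lemma 5(d). For the second, take the unary identity as $c$. ∎

**Lower Bounds.** Let $\psi$ be a 3-CNF formula with $N$ variables. Repeat clauses so that they are indexed by $j\in\{0,1\}^L$, with $L=O(\log N)$. Following [21], we let hidden variables $y_1,\dots,y_L$ address a falsified clause.

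For each occurrence $o$ of a literal $\lambda$ in clause $j$, take hidden variables $z_{o,0},\dots,z_{o,L}$ and the clauses
$$z_{o,0},\qquad z_{o,i-1}\wedge(y_i=j_i)\to z_{o,i}\quad(1\le i\le L),\qquad z_{o,L}\to\neg\lambda .$$
Call the result $\varphi_\psi$. Its models, projected to the variables of $\psi$, are the assignments that falsify $\psi$. Deleting the $y_i$ leaves a forest, so its treewidth is $O(\log N)$.

**Theorem 9.** *If $\Gamma$ is not cyclic, then $\#\mathsf{Proj}(\Gamma)$ cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$ unless ETH fails.*

*Proof.* Applying Lemma 3 to $\varphi_\psi$ would decide $\psi$ in time $2^{o(N)}$. ∎

Next we show that the square in Theorem 8 is needed. As in [4], we encode assignments as matrices.

**Theorem 10.** *There is a finite cyclic language on three elements for which $\#\mathsf{Proj}$ cannot be solved in time $2^{o(k^2)}n^{O(1)}$ unless ETH fails.*

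*Proof.* On $D=\{0,1,*\}$, take the Boolean relation $x\oplus y\oplus z=0$, the constants, and $S=\{(0,0),(*,0),(*,1)\}$. They are preserved by the ternary operation that returns $*$ if some argument is $*$, and the sum modulo 2 otherwise.

Arrange the variables of $\psi$ in an $r\times r$ matrix, where $r=\lceil\sqrt N\rceil$. Pad with variables and tautologies so that every row is mentioned, and let $M$ be the number of clauses. We define affine subspaces of $\{(x,y):x,y\in\mathbb F_2^r\}$.

- For each clause and each satisfying choice $(u_i)_{i\in I}$ of the at most three rows it mentions, take the *clause space* given by $y_i=u_i\cdot x$ for $i\in I$.
- For each $u\ne0$ and $\beta\in\mathbb F_2$, take the *test space* given by $u\cdot x=\beta$.

Put $q=4^r+2$. Form a family with $q$ copies of each clause space and $q(M+1)$ copies of each test space.

The instance has hidden variables $x,y$, forced to be Boolean by $S$. For each member of the family, compute its at most three defining affine forms along paths of hidden variables. Add one projection variable $w$ for this member, with $S(w,z)$ for each computed value $z$. Thus $w=0$ imposes the subspace and $w=*$ imposes nothing. The size is $2^{O(r)}$ and the treewidth is $2r+O(1)$. The projected count is the number of subfamilies with nonempty intersection.

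Let $g(Y)$ and $g'(Y)$ be the numbers of clause spaces and test spaces containing an affine space $Y$. By Lemma 5(a) for the operation $x\oplus y\oplus z$, the count equals
$$-\sum_{Y\ne\emptyset}\mu(Y)\,2^{\,q\,(g(Y)+(M+1)g'(Y))}.$$
Since $\sum_Y|\mu(Y)|\le2^{4^r}=2^{q-2}$, we can read off the coefficient of $2^{qM}$. It comes from the spaces $Y$ with $g'(Y)=0$ and $g(Y)=M$.

If $g'(Y)=0$, then $Y$ projects onto all values of $x$, so it lies in at most one space for each clause. Then $g(Y)=M$ holds exactly if $Y=\{(x,\Lambda x):x\in\mathbb F_2^r\}$ for a matrix $\Lambda$ satisfying $\psi$.

All these spaces have dimension $r$ and hence the same value $\mu_r$. Lemma 5(b) gives $\mu_r=-(2^r-1)\mu_{r-1}$ and $\mu_0=-1$, so $\mu_r\ne0$. The coefficient is thus nonzero exactly if $\psi$ is satisfiable. An algorithm with exponent $o(k^2)$ would decide this in time $2^{o(N)}$. ∎

## 6 Algorithms for Counting Maximal Solutions

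**Theorem 11.** *For every $\Gamma$, the problems $\#\mathsf{Max}(\Gamma)$ and $\#\mathsf{PMax}(\Gamma)$ are solvable in time $2^{2^{O(k)}}n^{O(1)}$ and $2^{2^{2^{O(k)}}}n^{O(1)}$, respectively. If $\Gamma$ is closed and has few subpowers, the bounds drop to $2^{k^{O(1)}}n^{O(1)}$ and $2^{2^{k^{O(1)}}}n^{O(1)}$.*

*Proof.* Let $e$ be the polymorphism of Proposition 2(c) in the second case, and the identity in the first. List the relations on each bag that $e$ preserves, by repeatedly adding a tuple and closing. Each has a code of length $\ell$, where $\ell=k^{O(1)}$ in the second case and $\ell=2^{O(k)}$ in the first.

Assign each constraint to a node whose bag contains its variables. For a solution $s$, let $I_s$ consist of the hard constraints and the soft constraints that $s$ satisfies. Let $L_t$ be the set of bag assignments that extend to a solution of the part of $I_s$ in the subtree at $t$. Let $G_t$ be the set of those that extend to a solution of all of $I_s$. Both are preserved by $e$.

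The set $L_t$ is determined by $s|_{\chi(t)}$ and the sets $L$ at the children. At the root, $G_t=L_t$. Elsewhere, $G_t$ consists of the members of $L_t$ that agree with some member of the parent's set $G$. Finally, $s$ is maximal exactly if, at every node $t$, no member of $G_t$ satisfies a soft constraint of $t$ that $s$ violates.

Add hidden variables for the codes of $L_t$ and $G_t$, and impose these conditions as constraints. The new instance has no soft constraints and has treewidth $k'=O(k+\ell)$. Its solutions restrict bijectively to the maximal solutions. They can be counted in time $2^{O(k')}n^{O(1)}$ by ordinary DP, and with projection in time $2^{2^{O(k')}}n^{O(1)}$ by Theorem 8. ∎

**Lower Bounds.** Maximality can enforce exponentially many implications across a small separator. We address them by antichains, as in [19], and use them to synchronize copies of variables, as in [17].

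**Theorem 12.** *Let $\Gamma$ be closed, and assume ETH.*

(a) *$\#\mathsf{PMax}(\Gamma)$ cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$.*

(b) *If $\Gamma$ does not have few subpowers, then $\#\mathsf{Max}(\Gamma)$ cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$, nor $\#\mathsf{PMax}(\Gamma)$ in time $2^{2^{2^{o(k)}}}n^{O(1)}$.*

*Proof.* (a) Let $0,1\in D$. For every variable $x$ of $\varphi_\psi$, take the soft constraints $x=0$ and $x=1$. Add a projection variable $w$. For each clause, take a soft constraint requiring $w=0$ together with the falsifying assignment of the clause.

An assignment with $w\ne0$ is maximal exactly if its other values form a Boolean model of $\varphi_\psi$. Those with $w=0$ are maximal exactly if they remain so after adding the hard constraint $w=0$. The difference of the two projected counts is therefore $|D|-1$ times that of $\varphi_\psi$. The treewidth is $O(\log N)$.

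(b) Take $C\subsetneq B$ from Proposition 2(d), and fix $b\in B\setminus C$. For a set $X$ of variables over $B$, let $\mathrm{Some}(X)$ say that some value lies in $C$, and let $\mathrm{All}(X)$ say that all values equal $b$. Both belong to $\Gamma$.

*The construction.* Let a Boolean formula $\varphi$ consist of clauses with at most three literals and of implications between literals. The implications are grouped into *bundles*. We use a variable $w$ and one variable for each literal. A bundle of at most $2^\ell$ implications, $\ell\ge1$, also gets $2\ell$ *probe* variables. Each of its implications $e$ is assigned a different $\ell$-element set $\Pi_e$ of these probes. All variables are restricted to $B$.

| for each | hard | soft |
|---|---|---|
| variable $x$ | $\mathrm{Some}(\{x,\bar x\})$ | $\mathrm{All}(\{x\})$ and $\mathrm{All}(\{\bar x\})$ |
| clause $K$ | none | $\mathrm{All}(\{w\}\cup\{\bar\lambda:\lambda\in K\})$ |
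| implication $e=(\lambda\to\lambda')$ | $\mathrm{Some}(\{w,\lambda'\}\cup\Pi_e)$ | $\mathrm{All}(\{w,\lambda\}\cup\Pi_e)$ |

*Claim.* A solution with $w\ne b$ is maximal exactly if each pair $x,\bar x$ contains the value $b$ and the literals with value $b$ form a model of $\varphi$.

Such a solution satisfies no soft constraint involving $w$. If some pair lacks $b$, set that pair to $b$ and an element of $C$, and move $w$ into $C$. This is an improvement.

Otherwise any improvement keeps the true literals at $b$ and the false ones in $C$, so it must gain a constraint involving $w$. The soft constraint of a clause can be gained exactly if the clause is false; put all probes in $C$ to do so. The soft constraint of $e$ can be gained only if $\lambda$ is true and, by the hard constraint of $e$, $\lambda'$ is false. In that case set $w$ and $\Pi_e$ to $b$ and put all other probes in $C$. No other hard constraint is violated, because $\Pi_e$ contains no other set $\Pi_{e'}$. This proves the claim.

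Adding the hard constraint $w=b$ does not change the maximal satisfiable sets of soft constraints. Indeed, a solution with $w\ne b$ loses nothing when $w$ becomes $b$ and all probes move into $C$. Subtracting the counts of the two instances thus isolates the maximal solutions with $w\ne b$. This also works under projection, provided $w\in P$.

*Without projection.* Give each clause of $\psi$ private copies of its variables. Use one bundle to make all copies equivalent to their originals. Deleting $w$ and the $O(\log N)$ probes leaves components of constant size. So $k=O(\log N)$ and $n=N^{O(1)}$. The difference is positive exactly if $\psi$ is satisfiable.

*With projection.* In $\varphi_\psi$, order the occurrences $o$ so that those of the same variable are consecutive. Give each $o$ private copies $y^o_1,\dots,y^o_L$. For each pair of consecutive occurrences, use a bundle of $2L$ implications to make their copies equivalent. Project to $w$ and the literals over the variables of $\psi$. The difference is $(|B|-1)|C|^N$ times the number of assignments falsifying $\psi$.

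A path decomposition has one bag for each pair $(o,i)$, in lexicographic order. This bag holds $w$ and the probes of the at most two bundles at $o$. It also holds both literals of the variable of $o$ and of $y_i^o,z_{o,i-1},z_{o,i}$. Hence $k=O(\log L)=O(\log\log N)$. In both cases the excluded running time would decide $\psi$ in time $2^{o(N)}$. ∎

Theorems 8, 9, 11 and 12 establish Table 1. The last construction also works for a familiar finite language.

**Corollary 13.** *For Horn clauses with at most three literals, $\#\mathsf{Max}$ is in $\#\cdot\mathrm P$ and $\#\mathsf{PMax}$ is in $\#\cdot\mathrm{NP}$. Under ETH, both lower bounds of Theorem 12(b) hold, even if every soft constraint has the form $x=1$.*

*Proof.* Maximality is verified by one Horn satisfiability test for each violated soft constraint.

For hardness, take $B=\{0,1\}$ and $C=\{0\}$. Split each negative clause $\mathrm{Some}(X)$ into a chain of Horn clauses. Replace each soft $\mathrm{All}(X)$ by a soft constraint $v=1$, with $v$ fresh, and hard clauses $v\to x$ for $x\in X$. The satisfiable sets of soft constraints are unchanged, and the new maximal solutions project onto the old ones. The treewidth grows by $O(1)$, and both subtraction arguments apply. ∎

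## 7 Conclusion and Outlook

Under ETH, projection costs a second exponential exactly when the language is not cyclic. For finite languages with constants, this is when verifying a projected solution is NP-hard. For closed languages, maximization is governed by few subpowers, and its cost cannot be read off the counting class.

Two questions remain. One is whether the logarithm in Theorem 8 can be removed. The other is to classify maximal solutions for languages that are not closed, since Theorem 12(b) uses relations of growing arity.

## Appendix: Further Proof Details

We prove Lemma 6, keeping the operation $c$ and the terminology of Section 4. By idempotence, singletons and fibres of homomorphisms are subalgebras. A subalgebra of a product is *subdirect* if it projects onto each factor. The *center* of $Q\subseteq X\times S$ is $\{x:\{x\}\times S\subseteq Q\}$.

We need one more published result. It holds for finite idempotent Taylor algebras whenever $S$ has no proper binary absorbing subalgebra, which covers the following case.

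**Proposition 14** ([24, Corollary 7.10.2], [1, Proposition 4.3]). *If $Q$ is a subdirect subalgebra of $X\times S$ and $S$ is prime, then the center of $Q$ is empty or absorbs $X$.*

### A.1 Deep Subalgebras

Lemmas 15–17 adapt facts from [1, 7, 25]. We prove them in the form we need.

**Lemma 15.** *The term $t(x,y,z)=c(x,\dots,x,y,\dots,y,z)$, with $(p-1)/2$ copies each of $x$ and $y$, witnesses every absorption in every algebra.*

*Proof.* Let a ternary term $u$ witness that $C$ absorbs $B$. Boolean majority of $p$ inputs is a composition of ternary majorities. Substituting $u$ in this composition gives a term $\hat u$ whose value is in $C$ whenever most arguments are. Applying $c$ to the $p$ cyclic shifts of $\hat u$ gives a cyclic term $c'$ with the same property.

Since $p$ is odd, $c'$ preserves $(C\times B)\cup(B\times C)$. By the minimal choice of $c$, the operation $c$ is a composition of $c'$, so it preserves this relation too.

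Suppose $x\in B^p$ has $(p+1)/2$ cyclically consecutive entries in $C$. It has a shift $y$ such that $x_i\in C$ or $y_i\in C$ for every $i$. Hence $c(x)=c(y)\in C$. Any two of the three blocks in $t$ cover that many consecutive positions. ∎

Absorption passes to images and preimages under surjective homomorphisms, and to nonempty intersections with subalgebras. Preimages of deep subalgebras under surjective homomorphisms are deep.

**Lemma 16.** *Let $Q$ be a subdirect subalgebra of $X\times S$, with $S$ prime. If $Q$ is not the graph of a function $X\to S$, then its center $Z$ is nonempty, absorbs $X$, and meets every deep subalgebra of $X$. In particular, a subdirect product of two prime algebras is full or a bijection.*

*Proof.* Suppose first that any two elements of $S$ have a common neighbour in $Q$. If $Z$ is empty, take a smallest set $\{s_1,\dots,s_r\}$ without a common neighbour, so $r\ge3$. Consider the pairs $(u,v)$ for which $u,v,s_3,\dots,s_r$ have a common neighbour. They form a reflexive subalgebra of $S^2$ whose center contains $s_3$ but not $s_1$. This contradicts Proposition 14. So $Z\ne\emptyset$ in this case.

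In general, let $\tau$ be the relation of having a common neighbour. Its transitive closure is a congruence other than equality, hence $S^2$. If $\tau\ne S^2$, some relational power $\rho$ of $\tau$ is proper and satisfies $\rho\circ\rho=S^2$. By the first paragraph, $\rho$ has a nonempty center. This center is proper, again contradicting Proposition 14. So $\tau=S^2$, and $Z$ is nonempty and absorbs $X$.

It remains to show that $Z$ meets each step $X_1$ from $X$. Then $Q_1=Q\cap(X_1\times S)$ is subdirect with center $Z\cap X_1$, and we can iterate.

If $X_1$ is a cut, the image of $Z$ absorbs the prime quotient and so equals it. Thus $Z$ meets $X_1$.

If $X_1$ absorbs $X$, the second projection of $Q_1$ absorbs $S$, so $Q_1$ is subdirect. Suppose $Z$ misses $X_1$. By the first part, $Q_1$ is then the graph of a function. Take $z\in Z$ and $(v,s),(v',s')\in Q_1$ with $s\ne s'$. The elements $t(v,v,z)$, $t(v,z,v')$ and $t(z,v',v')$ lie in $X_1$, so each has only one neighbour. In turn they give
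$$s=t(s,s,s')=t(s,s',s')=s',$$
a contradiction. ∎

**Lemma 17.**

(a) *Let $\phi$ be a homomorphism from $B$ onto a prime algebra, and let $X$ be deep in $B$. Then $\phi$ is onto or constant on $X$, and it has the same image on every absorbing subalgebra of $X$.*

(b) *If $X$ and $X'$ are deep in $B$ and intersect, then $X\cap X'$ is deep in $X'$.*

(c) *Every algebra has a deep element. Surjective homomorphisms map deep elements to deep elements.*

*Proof.* (a) Absorbing steps keep $\phi$ onto, because a prime algebra has no proper absorbing subalgebra. For a cut defined by $\phi'$, the joint image of $\phi$ and $\phi'$ is full or a bijection by Lemma 16. So $\phi$ stays onto or becomes constant.

(b) If $C$ is a single step from $B$ that meets a deep subalgebra $X'$, then $C\cap X'$ is a possibly trivial step from $X'$. This is clear for absorption and follows from (a) for cuts.

Let $X'_0\supseteq X'_1\supseteq\cdots$ be the steps from $B$ to $X'$. Each $C\cap X'_j$ is deep in $X'_j$. Applying the same observation inside $X'_j$ shows that $C\cap X'_{j+1}$ is a step from $C\cap X'_j$. Hence $C\cap X'$ is also deep in $C$. Now let $C$ be the first step towards $X$, and use induction inside $C$.

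(c) An algebra with at least two elements has a simple quotient with at least two elements. Either this quotient is prime or it has a proper absorbing subalgebra. Both cases give a proper step, so deep elements exist.

Let $f:X\to B$ be surjective and let $x$ be deep in $X$. We use induction on $|X|$. Let $X_1$ be the first proper step towards $x$, and put $Y=f(X_1)$. By induction, $f(x)$ is deep in $Y$. If $X_1$ absorbs $X$, then $Y$ absorbs $B$, and we are done.

Otherwise $X_1$ is a fibre of some $\phi:X\to S$. Put $Q=\{(f(u),\phi(u)):u\in X\}$. If $Q$ is the graph of a function $B\to S$, then $Y$ is a cut from $B$, and we are done. If not, its center $Z$ absorbs $B$ and lies in $Y$. Lemma 16 applied to $Q\cap(Y\times S)$ gives $f(x)\in Z$. Since $Z$ absorbs $Y$, part (b) shows that $f(x)$ is deep in $Z$, and hence in $B$. ∎

### A.2 Forks and Effective Cuts

Let $U$ be a subdirect subalgebra of $A_1\times\dots\times A_k$, and let each $B_i$ be deep in $A_i$. By Lemma 17(b), the set $W=U\cap\prod_iB_i$ is empty or deep in $U$. In the latter case it is also deep in each $\{x\in U:x_i\in B_i\}$. Lemma 17(a) therefore gives:

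(†) A homomorphism from $B_i$ onto a prime algebra, applied to coordinate $i$, is onto or constant on a nonempty $W$. Passing to an absorbing subalgebra of $W$ does not change its image.

We say that a map $\phi$ on $B\subseteq A_i$ *separates* the fork $(i,b,b')$ if $b,b'\in B$ and $\phi(b)\ne\phi(b')$.

**Lemma 18.** *Let $B$ be deep in $A_i$, and let $\phi:B\to S$ be a homomorphism onto a prime algebra. Let $u\in U$ have $u_i\in B$ and deep entries $u_1,\dots,u_{i-1}$. Then*
$$\{\phi(x_i):x\in U,\ x_{<i}=u_{<i},\ x_i\in B\}$$
*equals $S$ if $\phi$ separates a fork of $U$, and is a singleton otherwise.*

*Proof.* Put $U_0=\{x\in U:x_i\in B\}$, and let $X$ be its projection to the first $i-1$ coordinates. The tuples of $U_0$ with prefix $u_{<i}$ form a deep subalgebra of $U_0$. By Lemma 17(c), $u_{<i}$ is deep in $X$.

The relation $\{(x_{<i},\phi(x_i)):x\in U_0\}$ is the graph of a function exactly if $\phi$ separates no fork. Otherwise its center contains $u_{<i}$ by Lemma 16. ∎

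Now fix, for each coordinate, a sequence of steps from $A_i$ to some $C_i$, such that $U$ meets $\prod_iC_i$. Interleave these sequences and restrict $U$ one step at a time. A cut is *effective* if it removes a tuple from the current set. The following is a Jordan–Hölder property.

**Lemma 19.** *The number of effective cuts does not depend on the interleaving.*

*Proof.* It suffices to swap two consecutive steps in different coordinates. Let $W$ be the set before both. A cut whose map is constant on $W$ removes nothing in either order. By (†), an absorbing step does not change whether the other step is an effective cut.

The remaining case is two cuts whose maps are both onto on $W$. Their joint image is full or a bijection. If it is full, both cuts are effective in either order. If it is a bijection, only the one performed first is effective. ∎

### A.3 Proof of Lemma 6

Part (a) follows from Lemma 17(c), applied to $T$ and its coordinate projections.

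For (b), let $A_1,\dots,A_k$ be the common unary projections. By symmetry, it suffices to show that each $a\in\mathrm{deep}(T)$ lies in $T'$. Suppose not. Project all three relations to the shortest prefix of $a$ that is missing from $T'$. We may thus assume that $k\ge2$ and that $a'=a_{<k}$ extends to a tuple of $T'$.

Fix sequences of proper steps from each $A_i$ to $\{a_i\}$. In the sequence for coordinate $k$, let $B\supsetneq C$ be the first step such that $T'$ misses $\{a'\}\times C$. Then $(a',b)\in T'$ for some $b\in B\setminus C$.

**Case 1: $C$ absorbs $B$.** Put $C_k=C$. For $i<k$, choose a member $C_i$ of the $i$-th sequence such that $T'$ misses the box $\prod_iC_i$, but meets it if any one of these $C_i$ is replaced by its predecessor.

Call $i\le k$ *active* if $C_i\ne A_i$, and let $B_i$ be the predecessor of $C_i$. For each active $i$ there is $w^i\in T'$ whose $i$-th entry lies in $B_i\setminus C_i$ and whose other entries lie in the box. For $i=k$, take $(a',b)$.

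Suppose the last step of an active $i<k$ is a cut, defined by $\phi$. Let $W$ be the intersection of $T'$ with the box relaxed to $B_i$ and $B_k$. The map $\phi$ differs on $w^i$ and $w^k$, so it is onto on $W$ by (†). The set $\{x\in W:x_k\in C_k\}$ contains $w^i$ and absorbs $W$. So $\phi$ is onto there too, and $T'$ meets the box, a contradiction.

Hence $C_i$ absorbs $B_i$ for all active $i$. If $i,j,l$ are three distinct active coordinates, then $t(w^i,w^j,w^l)\in T'$ lies in the box by Lemma 15. If at most two are active, then some tuple of $T'$ agrees with $a$ on them, since $T$ and $T'$ have the same binary projections. This tuple lies in the box. Both possibilities are contradictions.

**Case 2: $C$ is a cut from $B$,** defined by $\phi$. Since $T'$ misses $\{a'\}\times C$, Lemma 18 shows that $\phi$ separates none of the common forks.

Take a deep element $r$ of $\{x\in R:x_k\in C\}$. It is deep in $R$, so all its entries are deep. Fix sequences of steps to $r_1,\dots,r_{k-1}$, and keep the sequence from $A_k$ to $C$. Write tuples as $(x,y)$, with $y$ the last coordinate, and put
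$$U=\{(x,y,y'):(x,y)\in T,\ (x,y')\in T'\}.$$
This subalgebra contains $(x,y,y)$ for all $(x,y)\in R$, so it is subdirect. Its projection to $x$ lies between those of $R$ and $T$, so it has the common forks in these coordinates. We restrict $x$ to $r_{<k}$ and $y,y'$ to $C$, and count effective cuts in two orders.

*First order: $x$ from left to right, then $y$, then $y'$.* In $R$, let $d$ cuts on $x$ and $e$ cuts on $y$ be effective. By Lemma 18, effectiveness in this order depends only on the forks. In particular, the last cut on $y$ is not effective. Once $x$ is fixed, $U$ is the product of a fibre of $T$ and a fibre of $T'$. So $R$ has $d+e$ effective cuts, and $U$ has $d+2e$.

*Second order: $y$, then $y'$, then $x$.* In $R$, let $g$ cuts on $y$ and $g'$ cuts on $x$ be effective. Lemma 19 gives $g+g'=d+e$. In $U$, the following cuts are effective.

- The same $g$ cuts on $y$, because $U$ is subdirect.
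- The $e$ cuts on $y'$ that were effective in the first order, because the current set now contains the earlier one.
- The last cut on $y'$, which is not among those $e$, because it removes $(a',a_k,b)\in U$.
- The same $g'$ cuts on $x$, because $U$ contains the copy of $R$.

Thus $U$ has at least $g+e+1+g'=d+2e+1$ effective cuts in the second order, and $d+2e$ in the first. This contradicts Lemma 19. ∎
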